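\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\bf An exchange proof of the global dual error bound and a short
analysis of the smoothed proximal ALM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Luo showed that a single-loop augmented Lagrangian method finds an
$\epsilon$-stationary point of a smooth nonconvex function under linear
constraints in $\mathcal{O}(1/\epsilon^2)$ iterations, with no compactness,
Slater or strict complementarity assumption. Their proof rests on a global
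dual error bound, obtained by following a path of perturbed problems through
its changes of active set. We give a short, self-contained proof of both
results. The error bound comes from exchanging one vector between two
minimizers and adding their optimality conditions. The complexity bound then
follows from one estimate for each of the three updates of the method.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{P}
\begin{array}{ll}
\mbox{minimize}& f(x)\\[3pt]
\mbox{subject to}& Ax=b,\quad x\in P=\{x\in\R^n\mid Gx\preceq h\},
\end{array}
\end{equation}
with data $A\in\R^{m\times n}$, $G\in\R^{l\times n}$ and a smooth objective
$f$ that need not be convex. The smoothed proximal augmented Lagrangian
method (S-prox-ALM) handles the equations by a multiplier and the set $P$ by
projection. Zhang and Luo \cite[Theorem 2.4]{ZL22} proved that it reaches an
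$\epsilon$-stationary solution in $\mathcal{O}(1/\epsilon^2)$ iterations with
constant stepsizes.

The difficult part of their proof is a global dual error bound. For a
strongly convex objective, it says that the distance from a minimizer of the
Lagrangian to the constrained minimizer is at most a constant times the
violation of $Ax=b$. We show that this follows from an elementary property of
polyhedra. Any two points $x,x'\in P$ are opposite corners of a (possibly
degenerate) parallelogram in $P$, two sides of which are parallel to $\ker A$
while the other two have length $\mathcal{O}(\|Ax-Ax'\|)$. It suffices to
test the optimality of $x$ and $x'$ against the two remaining corners.

\subsection{Related works}

The algorithm and the potential function used below were introduced in
\cite{ZL20}, for a box $P$ and under regularity assumptions. In \cite{ZL22},
those assumptions are removed by means of the global error bound. The proof
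there moves the right-hand side $b$ along a segment, establishes continuity
and closedness properties of the solutions and their active sets, cuts the
segment into finitely many pieces, and applies Hoffman's bound \cite{Hof} to
the multipliers on each piece. Later papers carry the framework to convex
constraints \cite{ZPL}, stochastic gradients \cite{HZA} and composite
functional constraints \cite{ZhuLi}. They take the global bound as given, or
prove other bounds under additional regularity or regularization. We are not
aware of an earlier short proof of the theorem of \cite{ZL22}.

The error bound also belongs to classical sensitivity analysis. In
\cite{Yen}, the projection onto a polyhedron is shown to be Lipschitz in the
right-hand side. A fixed-point argument derives the error bound from that
result, but this only moves the difficulty into the citation, and we do not
use it. Explicit sensitivity constants appear in \cite{SHD} for twice
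differentiable data with linearly independent active constraints.

The ingredients of our argument have well-known sources. Splitting the
difference of two solutions and exchanging the parts is the technique behind
the proximity theorems of Cook, Gerards, Schrijver and Tardos \cite{CGST} for
linear and integer programs; see \cite{GS} for separable quadratic objectives
and \cite{ENV} for a survey. We bound the exchanged vector by the usual
duality proof of Hoffman's inequality (cf.\ \cite{Hof,GHR}), which we write
out. Lemma~\ref{lem:primal} is a standard primal error bound of the type in
\cite{Pang}.

\subsection{Our contributions}

\begin{enumerate}
\item We prove the global dual error bound \cite[Theorem 4.1]{ZL22} by a
single exchange, which works for nonseparable objectives. One short lemma,
which does not involve the objective, replaces the seven auxiliary statements
and the appeal to Hoffman's bound in \cite[Section 4]{ZL22}. There is no
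path, no limiting argument and no comparison of multipliers.
\item We prove the decrease of the potential function directly, one update at
a time. The analysis in \cite{ZL22} quotes three descent lemmas and five
primal error bounds from \cite{ZL20}. Ours quotes none, and needs neither the
smoothness of the value functions nor the Lipschitz dependence of their
minimizers on the proximal center. It covers all the stepsizes treated in
\cite{ZL22}, and allows $p>L_f$ in place of $p\ge 3L_f$.
\end{enumerate}

\section{Preliminaries}

We fix the setting, recall the algorithm and state the theorem.

\subsection{Notations}

\begin{enumerate}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a
matrix, and $[\cdot]_+$ is the projection onto $P$.
\item $N_P(x)$ is the normal cone of $P$ at $x$, that is, the subdifferential
of the indicator function of $P$.
\item $\theta$ is the largest value of $1/\sigma_{\min}(M)$ over the finitely
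many matrices $M$ formed by a nonempty, linearly independent set of rows of
$A$ and $G$. (If $A$ and $G$ both vanish, put $\theta=1$.) Thus
\begin{equation}\label{eq:theta}
\|\lambda\|\le\theta\|M^T\lambda\|\qquad\mbox{for all such $M$ and all $\lambda$,}
\end{equation}
and this remains true if some rows of $M$ change sign.
\end{enumerate}

Besides the basic properties of smooth, strongly convex functions, we use two
textbook facts \cite[Chapter 7]{Sch}.
\begin{itemize}
\item {\em Farkas' lemma.} The normal cone of $\{x\mid Ex\preceq q\}$ at one
of its points consists of the nonnegative combinations of the rows of $E$
whose inequalities are tight there.
\item {\em Carath\'eodory's theorem.} A nonnegative combination of finitely
many vectors is a nonnegative combination of a linearly independent subfamily.
\end{itemize}

\subsection{Main assumptions}

The hypotheses are those of \cite{ZL22}.

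\begin{assumption}\label{ass}
{\rm (a)} $f$ is differentiable, and $\nabla f$ is Lipschitz on $P$ with
constant $L_f>0$.
{\rm (b)} The set $\{x\in P\mid Ax=b\}$ is nonempty, and
$f\ge\underline f>-\infty$ on it.
\end{assumption}

\subsection{Stationary solutions of \eqref{P}}

\begin{definition}
A pair $(x,y)\in P\times\R^m$ is an $\epsilon$-stationary solution if
$R(x,y)\le\epsilon$, where
\[
R(x,y)=\max\big\{\|Ax-b\|,\ \dist\big(0,\nabla f(x)+A^Ty+N_P(x)\big)\big\}.
\]
\end{definition}

By Farkas' lemma, $R(x,y)=0$ exactly when $(x,y)$ is a KKT point: $x$ is
feasible, and $\nabla f(x)+A^Ty+G^T\mu=0$ for some $\mu\succeq0$ with
$\mu^T(Gx-h)=0$.

\subsection{The primal-dual algorithm}

For $\rho\ge0$ and $p>L_f$, put $\gamma=p-L_f$ and
\[
K(x,z;y)=f(x)+y^T(Ax-b)+\frac\rho2\|Ax-b\|^2+\frac p2\|x-z\|^2 .
\]
As a function of $x\in P$, it is $\gamma$-strongly convex, and its gradient
has Lipschitz constant $L_f+\rho\|A\|^2+p$.

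\begin{algorithm}[ht]
\caption{S-prox-ALM \cite{ZL20,ZL22}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose stepsizes $c,\alpha,\beta>0$ and points $x^0\in P$,
$y^0\in\R^m$, $z^0\in\R^n$;
\FOR{$t=0,1,2,\ldots$}
\STATE $y^{t+1}=y^t+\alpha(Ax^t-b)$;
\STATE $x^{t+1}=[x^t-c\nabla_xK(x^t,z^t;y^{t+1})]_+$;
\STATE $z^{t+1}=z^t+\beta(x^{t+1}-z^t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence result}

Below, $\phi^0$ is the initial value of the potential function \eqref{eq:phi}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $p>L_f$, $\rho\ge0$ and
$\sigma=\theta(p+L_f)/(p-L_f)$. Suppose that
\begin{equation}\label{eq:steps}
c\le\frac1{L_f+\rho\|A\|^2+p},\qquad
\alpha\|A\|^2\le\frac{c\gamma^2}{4},\qquad
\beta\le\min\Big\{\frac{\gamma}{6p},\ \frac{\alpha}{8p\sigma^2}\Big\},
\end{equation}
and set
\[
B=C^2(\phi^0-\underline f),\qquad
C=\frac2{\sqrt c}+\frac{3(1+\rho\|A\|)}{\sqrt\alpha}+\sqrt{\frac{2p}{\beta}} .
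\]
Then the iterates of Algorithm~\ref{alg} satisfy
$\sum_{t\ge1}R(x^t,y^t)^2\le B$. Consequently:
\begin{enumerate}
\item all limit points of $\{(x^t,y^t)\}$ are KKT points of \eqref{P};
\item for each $t\ge1$, one of $(x^1,y^1),\dots,(x^t,y^t)$ is
$\sqrt{B/t}$-stationary. Hence an $\epsilon$-stationary solution has appeared
as soon as $t\ge B/\epsilon^2$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark.} The bound on $\beta$ depends on $\alpha$, and $B$
depends on the starting point through $\phi^0$. The same is true in the proof
in \cite{ZL22}; see Lemma 3.3 and the last remark of Section 3 there. The
wording of \cite[Theorem 2.4]{ZL22} omits the first dependence and has
$f(x^0)$ in place of $\phi^0$. Appendix~\ref{app} shows that the literal
wording is false on both counts. The requirement $x^0\in P$ costs nothing:
since $x^1\in P$ always, one can otherwise apply the theorem from $t=1$ and
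add $R(x^1,y^1)^2$ to $B$.

\section{Convergence Analysis}\label{sec:conv}

Here we derive Theorem~\ref{thm:main} from the error bound, whose proof is
independent and occupies Section~\ref{sec:eb}.

\subsection{A potential function}

Let
\[
d(y,z)=\min_{x\in P}K(x,z;y),\qquad
V(z)=\min_{x\in P,\ Ax=b}\Big\{f(x)+\frac p2\|x-z\|^2\Big\}.
\]
By strong convexity the minimizers exist and are unique. We call them $x(y,z)$
and $\bar x(z)$. The potential function of \cite{ZL20} is
\begin{equation}\label{eq:phi}
\phi(x,y,z)=K(x,z;y)-2d(y,z)+2V(z),\qquad \phi^t=\phi(x^t,y^t,z^t).
\end{equation}
For $x\in P$ we have $d(y,z)\le K(x,z;y)$, and also
$d(y,z)\le K(\bar x(z),z;y)=V(z)$. Therefore
\begin{equation}\label{eq:lower}
\phi^t\ge V(z^t)\ge\underline f .
\end{equation}

\subsection{The global error bound}

The next lemma is the only estimate in this section that needs $P$ to be
polyhedral.

\begin{lemma}\label{lem:eb}
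For all $y$ and $z$,\quad $\|x(y,z)-\bar x(z)\|\le\sigma\|Ax(y,z)-b\|$.
\end{lemma}

\subsection{Convergence proof}

Assume \eqref{eq:steps} and fix $t\ge0$. Write $(x,y,z)$ and $(x^+,y^+,z^+)$
for the iterates at times $t$ and $t+1$. Let $k=K(\cdot,z;y^+)$, let
$u=x(y^+,z)$ be its minimizer over $P$, and put
\[
\delta=\|x^+-x\|,\qquad r=\|Au-b\|,\qquad e=\|x^+-z\| .
\]
The definition of $x^+$ as a projection means that
\begin{equation}\label{eq:proj}
(x-x^+)/c-\nabla k(x)\in N_P(x^+).
\end{equation}

\begin{lemma}\label{lem:primal}
There is $q\in\nabla k(x^+)+N_P(x^+)$ with $\|q\|\le\delta/c$. Moreover,
$\alpha\|A(x-u)\|^2$ and $\alpha\|A(x^+-u)\|^2$ are both at most
$\delta^2/(4c)$.
\end{lemma}

\begin{proof}
Add $\nabla k(x^+)$ to the vector in \eqref{eq:proj} to get
\[
q=\nabla f(x^+)-\nabla f(x)-\big((1/c-p)I-\rho A^TA\big)(x^+-x).
\]
The symmetric matrix here has its eigenvalues in $[0,1/c-p]$, so
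$\|q\|\le(1/c-\gamma)\delta$. The map $\nabla k+N_P$ is $\gamma$-strongly
monotone and contains $0$ at $u$, so
$\|x^+-u\|\le\|q\|/\gamma\le\delta/(c\gamma)-\delta$. Thus $x^+$ and $x$ both
lie within $\delta/(c\gamma)$ of $u$. Now use $\alpha\|A\|^2\le c\gamma^2/4$.
\end{proof}

\begin{lemma}\label{lem:descent}
$\displaystyle\phi^t-\phi^{t+1}\ge
\frac{\delta^2}{4c}+\frac{\alpha r^2}{2}+\frac{p\beta e^2}{2}$.
\end{lemma}

\begin{proof}
{\em The $y$-update} adds $\alpha\ip{Ax-b}{A\xi-b}$ to $K(\xi,z;y)$, for every
$\xi$. Since $d(y,z)\le K(u,z;y)$ and $d(y^+,z)=K(u,z;y^+)$,
Lemma~\ref{lem:primal} gives
\begin{align}
\phi(x,y^+,z)-\phi(x,y,z)&\le\alpha\|Ax-b\|^2-2\alpha\ip{Ax-b}{Au-b}\nonumber\\
&=\alpha\|A(x-u)\|^2-\alpha r^2\ \le\ \frac{\delta^2}{4c}-\alpha r^2 .
\label{eq:y}
\end{align}

{\em The $x$-update} changes only $K$. Testing \eqref{eq:proj} against
$x\in P$ gives $\ip{\nabla k(x)}{x^+-x}\le-\delta^2/c$. As $\nabla k$ is
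$(1/c)$-Lipschitz on $P$,
\begin{equation}\label{eq:x}
\phi(x^+,y^+,z)-\phi(x,y^+,z)=k(x^+)-k(x)\le-\frac{\delta^2}{2c}.
\end{equation}

{\em The $z$-update} adds to $k$, and to the objective defining $V$, the same
affine function
\[
\psi(\xi)=\frac p2\|\xi-z^+\|^2-\frac p2\|\xi-z\|^2
=\frac{p\beta^2e^2}{2}-p\beta\ip{x^+-z}{\xi-z},
\]
whose gradient has norm $p\beta e$. Evaluating at $w=\bar x(z)$ gives
$V(z^+)\le V(z)+\psi(w)$. Since $k(\xi)\ge k(u)+\frac\gamma2\|\xi-u\|^2$ on $P$,
\[
d(y^+,z^+)\ge k(u)+\psi(u)+\min_{\tau\ge0}\Big\{\frac\gamma2\tau^2-p\beta e\tau\Big\}
=d(y^+,z)+\psi(u)-\frac{(p\beta e)^2}{2\gamma}.
\]
By Lemma~\ref{lem:eb}, $\|u-w\|\le\sigma r$. Hence
\begin{align}
\phi(x^+,y^+,z^+)-\phi(x^+,y^+,z)
&\le\psi(x^+)+2\big(\psi(w)-\psi(u)\big)+\frac{(p\beta e)^2}{\gamma}\nonumber\\
&\le-p\beta\Big(1-\frac\beta2-\frac{p\beta}{\gamma}\Big)e^2+2p\beta\sigma er
\ \le\ -\frac{p\beta e^2}{2}+\frac{\alpha r^2}{2}.\label{eq:z}
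\end{align}
The last step uses $\beta/2+p\beta/\gamma\le1/12+1/6=1/4$, then
$2\sigma er\le e^2/4+4\sigma^2r^2$, and then $4p\beta\sigma^2\le\alpha/2$.
Adding \eqref{eq:y}, \eqref{eq:x} and \eqref{eq:z} proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $D=\phi^t-\phi^{t+1}$. By Lemma~\ref{lem:descent}, $\delta\le2\sqrt{cD}$,
$r\le\sqrt{2D/\alpha}$ and $e\le\sqrt{2D/(p\beta)}$. By Lemma~\ref{lem:primal},
\[
\|Ax^+-b\|\le r+\|A(x^+-u)\|\le3\sqrt{D/\alpha}.
\]
The vector $q-\rho A^T(Ax^+-b)-p(x^+-z)$ belongs to
$\nabla f(x^+)+A^Ty^++N_P(x^+)$, so
\[
R(x^+,y^+)\le\delta/c+(1+\rho\|A\|)\|Ax^+-b\|+pe\le C\sqrt D .
\]
Square this, sum over $t$ and use \eqref{eq:lower}. The result is
$\sum_{t\ge1}R(x^t,y^t)^2\le B$, and part 2 follows.

In particular $R(x^t,y^t)\to0$. Thus $Ax^t\to b$, and there are vectors
$\eta^t\to0$ with
\[
\ip{\nabla f(x^t)+A^Ty^t-\eta^t}{\xi-x^t}\ge0\qquad\mbox{for all }\xi\in P.
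\]
Passing to the limit along a subsequence with $(x^t,y^t)\to(x^*,y^*)$ gives
$x^*\in P$, $Ax^*=b$ and $-\nabla f(x^*)-A^Ty^*\in N_P(x^*)$. This is part 1.
\end{proof}

\section{A Global Error Bound}\label{sec:eb}

It remains to prove Lemma~\ref{lem:eb}. Let $g$ be any differentiable function
that is $\gamma$-strongly convex on $P$ and has an $L$-Lipschitz gradient
there. The {\em slice} of a point $x\in P$ is the set
$\{\xi\in P\mid A\xi=Ax\}$.

\begin{theorem}\label{thm:eb}
If each of $x,x'\in P$ minimizes $g$ over its own slice, then
\[
\|x-x'\|\le\frac{\theta L}{\gamma}\,\|Ax-Ax'\| .
\]
\end{theorem}

A function of $A\xi$ is constant on slices. So a point that minimizes $g$ plus
such a function over $P$ also minimizes $g$ over its own slice. In particular,
if $x(y)$ minimizes $g(\xi)+y^T(A\xi-b)$ over $P$, and $x^*$ minimizes $g$ over
the feasible set of \eqref{P}, then
\[
\|x(y)-x^*\|\le\frac{\theta L}{\gamma}\|Ax(y)-b\|\qquad\mbox{for every }y\in\R^m,
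\]
which is \cite[Theorem 4.1]{ZL22}. In the same way, $x(y,z)$ and $\bar x(z)$
minimize $g=f+\frac p2\|\cdot-z\|^2$ over their slices. This $g$ has
$L=p+L_f$ and $\gamma=p-L_f$, so Theorem~\ref{thm:eb} gives Lemma~\ref{lem:eb}.

\subsection{The proof of Theorem~\ref{thm:eb}}

We first construct the parallelogram described in the introduction.

\begin{lemma}[Exchange]\label{lem:exchange}
For any $x,x'\in P$ there is a vector $v$ such that
\[
Av=Ax-Ax',\qquad x'+v\in P,\qquad x-v\in P,\qquad \|v\|\le\theta\|Av\| .
\]
\end{lemma}

\begin{proof}
The first three requirements form the linear system
\[
Av=Ax-Ax',\qquad Gv\preceq h-Gx',\qquad -Gv\preceq h-Gx .
\]
It has the solution $x-x'$, and its inequalities have nonnegative right-hand
sides. Let $v$ be the solution of least norm. We may assume $v\ne0$.

The vector $-v$ is normal to the solution set at $v$. By Farkas' lemma and
Carath\'eodory's theorem, $-v=M^T\lambda$ with $\lambda\succeq0$, where the
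rows of $M$ are linearly independent and each is a row of $\pm A$ or a row of
$\pm G$ whose inequality is tight at $v$. Split $M$ and $\lambda$ accordingly
into $M_A,M_G$ and $\lambda_A,\lambda_G$. Tightness gives $M_Gv\succeq0$. By
independence no row of $A$ or $G$ is used twice, so $\|M_Av\|\le\|Av\|$, and
$\|\lambda\|\le\theta\|v\|$ by \eqref{eq:theta}. Therefore
\[
\|v\|^2=-\lambda_A^TM_Av-\lambda_G^TM_Gv\le\|\lambda\|\,\|Av\|
\le\theta\|v\|\,\|Av\| .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:eb}]
Put $\Delta=x-x'$ and take $v$ from Lemma~\ref{lem:exchange}. The point $x'+v$
lies in the slice of $x$, and $x-v$ lies in the slice of $x'$. Optimality of
$x$ and of $x'$ gives
\[
\ip{\nabla g(x)}{v-\Delta}\ge0,\qquad \ip{\nabla g(x')}{\Delta-v}\ge0 .
\]
Their sum is the middle inequality in
\[
\gamma\|\Delta\|^2\le\ip{\nabla g(x)-\nabla g(x')}{\Delta}
\le\ip{\nabla g(x)-\nabla g(x')}{v}\le L\|\Delta\|\cdot\theta\|A\Delta\| .\qedhere
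\]
\end{proof}

\subsection{Stepsize estimate}

For $p=3L_f$ we have $\sigma=2\theta$, whatever the value of $\rho$, and
\eqref{eq:steps} becomes
\[
c\le\frac1{4L_f+\rho\|A\|^2},\qquad \alpha\|A\|^2\le cL_f^2,\qquad
\beta\le\min\Big\{\frac19,\ \frac{\alpha}{96L_f\theta^2}\Big\}.
\]

The proof in \cite{ZL22} takes $p\ge3L_f$, the strict forms of our conditions
on $c$ and $\alpha$, and $\beta<\min\{1/30,\alpha/(12p\bar\sigma_5^2)\}$, where
$\bar\sigma_5$ is a constant for which Lemma~\ref{lem:eb} holds.
Section~\ref{sec:conv} uses $\sigma$ only through that lemma, so
Theorem~\ref{thm:main} remains valid with any such constant in place of
$\sigma$. Since $\gamma/(6p)\ge1/9$ when $p\ge3L_f$, all of those stepsizes are
covered.

\appendix
\section{The dependence of the constants}\label{app}

The two examples below justify the remark after Theorem~\ref{thm:main} and play
no part in its proof. In both, $n=m=1$, $P=\R$, $A=1$ and $b=0$.

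\medskip
\noindent{\bf The threshold for $\beta$ must depend on $\alpha$.}
Let $f(x)=-x^2/2$ and $\rho=0$, and fix any $p\ge3$, $c>0$ and $\beta\in(0,1]$.
For $\lambda>1$, the sequences
\[
x^t=\lambda^t,\qquad y^t=\frac{\alpha\lambda^t}{\lambda-1},\qquad
z^t=\frac{\beta\lambda^{t+1}}{\lambda-1+\beta}
\]
satisfy the $y$- and $z$-updates. They satisfy the $x$-update
$x^{t+1}=x^t-c\big((p-1)x^t+y^{t+1}-pz^t\big)$ when
\[
\alpha=\frac{\lambda-1}{\lambda}
\left(\frac{p\beta\lambda}{\lambda-1+\beta}-(p-1)-\frac{\lambda-1}{c}\right).
\]
As $\lambda\downarrow1$ the bracket tends to $1$, so this $\alpha$ is positive
and tends to $0$. Thus for each $\beta$ there are arbitrarily small $\alpha$
for which some run has $R(x^t,y^t)\ge|x^t|\ge1$ for all $t$.

\medskip
\noindent{\bf The value $f(x^0)$ cannot replace $\phi^0$.}
Let $f=0$ and $x^0=z^0=0$. Then $x^1=-cy^0$, so part 2 of the theorem with
$t=1$ forces $B\ge(cy^0)^2$. Here $y^0$ is arbitrary, while the problem, the
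stepsizes and $f(x^0)$ are fixed.

\end{document}
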